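\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.5in},centering]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Zpl}{\mathbb{Z}_+}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\pbar}{\overline{p}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\per}{per}
\newcommand{\dtv}[2]{d_{\mathrm{TV}}(#1,#2)}
\newcommand{\normtv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\normw}[1]{\|#1\|_{\mathrm{W}}}
\newcommand{\normloc}[1]{\|#1\|_{\mathrm{loc}}}

\begin{document}
\title{The exact order of the Poisson approximation error for random
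diagonal sums of Bernoulli matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_n$ be a random diagonal sum of an $n\times n$ matrix of independent
Bernoulli variables, where $n\geq2$ and $\lambda=\EE S_n>0$. We show that the
total variation distance between the law of $S_n$ and the Poisson law with mean
$\lambda$ is equal, up to absolute constant factors, to
\[
\frac{\lambda-\Var S_n}{\max\{1,\lambda\}}
+\frac{2^n\min\{1,\lambda\}^{n+1}}{(n+1)!}.
\]
The upper bound is explicit. The earlier bounds of Barbour, Holst and Janson
(1992) and Roos (2025) can exceed this order by an arbitrarily large factor. We
also find the asymptotic value of the distance whenever it tends to zero and
$n\to\infty$. Further results are expansions of every order up to $n$ and the
exact order of the Wasserstein distance.
\end{abstract}

\section{Introduction and review of earlier results}\label{s1}

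Fix an integer $n\geq2$ and a nonzero matrix $(p_{j,r})\in[0,1]^{n\times n}$.
Take Bernoulli variables $X_{j,r}$ with $\EE X_{j,r}=p_{j,r}$ and a uniform
random permutation $\pi$ of $\{1,\dots,n\}$, all of them independent. We study
the law $P^{S_n}$ of the random diagonal sum
\[
S_n=\sum_{j=1}^nX_{j,\pi(j)}.
\]
Our results are expressed through
\begin{gather*}
\lambda=\EE S_n=\frac1n\sum_{j,r}p_{j,r},\qquad \pbar=\frac{\lambda}{n}\leq 1,
\qquad \ell=\min\{1,\lambda\},\qquad L=\max\{1,\lambda\},\\
v=\lambda-\Var S_n,\qquad \tau=\frac vL,\qquad
\omega=\frac{2^n\ell^{n+1}}{(n+1)!}.
\end{gather*}
In Section \ref{s5} we verify the elementary relations
\begin{gather}
n(n-1)v=\sum_{j}\Bigl(\sum_rp_{j,r}-\lambda\Bigr)^2
+\sum_r\sum_{j\neq k}p_{j,r}p_{k,r},\label{ev}\\
0\leq v\leq\min\{\lambda,\lambda^2\},\qquad \tau\leq1,\qquad
L\leq1+(n-1)\tau.\label{ebasic}
\end{gather}
By \eqref{ev}, $v$ vanishes exactly when $(p_{j,r})$ is a multiple of a
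permutation matrix.

For a finite signed measure $Q$ on $\Zpl=\{0,1,\dots\}$, put
\[
\normtv{Q}=\sum_{k\geq0}|Q(\{k\})|,\qquad
\normw{Q}=\sum_{k\geq0}|Q(\{0,\dots,k\})|,\qquad
\normloc{Q}=\sup_{k\geq0}|Q(\{k\})|.
\]
The Wasserstein norm $\normw{Q}$ is used only if $Q(\Zpl)=0$. For measures of
equal total mass, $\dtv{Q}{Q'}=\frac12\normtv{Q-Q'}=\sup_A|Q(A)-Q'(A)|$.
Products and powers of measures are convolutions. We write $\delta_k$ for the
Dirac measure at $k$, $U=\delta_1-\delta_0$, and $\Po(t)$ for the Poisson law
with mean $t\geq0$. The letter $C$ stands for positive absolute constants, not
necessarily the same at each occurrence. We abbreviate
\[
d=\dtv{P^{S_n}}{\Po(\lambda)}.
\]

Bounds for $d$ by Stein's method go back to Chen \cite{Chen}. For zero-one
matrices they were sharpened by Barbour, Holst and Janson
\cite[Theorem 4.A]{BHJ}. Roos \cite[Theorem 2.1 and Lemma 2.2]{Roos} improved
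their inequality and extended it to all matrices. He proved that
\begin{equation}\label{eroos}
d\leq\frac{1-\ee^{-\lambda}}{\lambda}(v+\gamma')
\leq\frac{1-\ee^{-\lambda}}{\lambda}\Bigl(v+\frac{2\lambda^2}{n}\Bigr),
\end{equation}
where, with $x_+=\max\{0,x\}$,
\[
\gamma'=\frac{2}{n^2(n-1)}\sum_{j\neq k}\sum_{r\neq s}
(p_{j,r}-p_{j,s})_+(p_{k,s}-p_{k,r})_+.
\]
He also obtained a second order approximation, see
\cite[Theorem 2.2 and Corollary 2.2]{Roos}.

The order of $d$ is known in two quite different situations. If all rows of
$(p_{j,r})$ are decreasing, then $P^{S_n}$ is a Bernoulli convolution, and the
results of Barbour and Hall \cite{BH} give
\begin{equation}\label{ebh}
\frac{\tau}{C}\leq d\leq\frac{1-\ee^{-\lambda}}{\lambda}\,v,
\end{equation}
see \cite[Remark 1.1]{Roos}. For the identity matrix we have $v=0<d$, so that,
as noted in \cite{Roos}, no multiple of $v$ can bound $d$ in general. This is
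the classical matching problem, where $d\sim2^n/(n+1)!$; see Afendras and
Papadatos \cite{AP}, who also treat multiples of the identity matrix. The first
bound in \eqref{eroos} cannot detect such small values, because by
\cite[Lemma 2.1]{Roos} it is always at least $\frac23(1-\ee^{-\lambda})\pbar$.

Recently, Sharma, Klionovska and Klionovski \cite{SKK} related a problem on
random lists to $S_n$, for multiples of zero-one matrices with $O(n)$ ones. They
used the Heilmann--Lieb theorem \cite{HL} to obtain an approximation by a
Bernoulli convolution with error $O(1/n)$. They also found, in a range of
parameters, the order of the error in a bivariate Poisson approximation for
their model; this order is at least $1/n$.

We show that the two situations above account for the whole error: for every
matrix, $d$ has the order $\tau+\omega$. The proof uses the Heilmann--Lieb
theorem to write the factorial moments of $S_n$ as the elementary symmetric
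means of $n$ nonnegative numbers with empirical variance $(n-1)v$. This leads to
a finite Poisson--Charlier expansion with an exact remainder. The results are
stated in Sections \ref{s2} and \ref{s3} and proved in Section \ref{s4}. Some
elementary estimates are deferred to Section \ref{s5}.

\section{Results for the total variation distance}\label{s2}

The main result is a version of \eqref{ebh} that needs no assumption on the
matrix.

\begin{theorem}\label{tmain}
We have
\begin{equation}\label{emain}
\frac{\tau+\omega}{C}\leq\dtv{P^{S_n}}{\Po(\lambda)}
\leq(1+60\,\pbar)\,\frac{1-\ee^{-\lambda}}{\lambda}\,v+\omega
\leq61\tau+\omega.
\end{equation}
If $\lambda\leq1-2/n$, then, with $\per$ denoting the permanent,
\begin{equation}\label{esmall}
\dtv{P^{S_n}}{\Po(\lambda)}\leq\frac{1-\ee^{-\lambda}}{\lambda}\,v
+\frac{2^n\lambda\per(p_{j,r})}{(n+1)!}.
\end{equation}
\end{theorem}

\begin{remark}
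In \eqref{emain}, the term $\gamma'$ of \eqref{eroos} is replaced with
$60\,\pbar\,v$, at the cost of adding $\omega\leq2^n/(n+1)!$. The new bound
always has the correct order, whereas \eqref{eroos} does not, see Example
\ref{ex1}. Numerically, \eqref{eroos} can still be the smaller one, for instance
if $\gamma'=0$, and our proof uses it in the range $\lambda\geq1$, $\tau>1/30$.
By \eqref{esmall}, the upper bound in \eqref{ebh} holds unchanged for all
zero-one matrices with at most $n-2$ ones.
\end{remark}

\begin{remark}
We have not optimized the number $60$. In the following respects, the first
upper bound in \eqref{emain} cannot be improved.

(a) The coefficient $1$ of $\omega$ is optimal, since $v=0$ and $d\sim\omega$
for the identity matrix.

(b) The factor $1+60\,\pbar$ cannot be replaced with $c+C\pbar$ for any $c<1$.
Indeed, let all entries in the first row be equal to $p\in(0,1]$ and all others
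be zero. Then $d=p(1-\ee^{-p})=\lambda^{-1}(1-\ee^{-\lambda})v$, while $\pbar$
and $\omega$ tend to zero as $n\to\infty$.

(c) This factor cannot be replaced with $1$ either, even if $\omega$ is
multiplied by a constant. Let $n$ be even and let $(p_{j,r})$ be block diagonal
with two $\frac n2\times\frac n2$ blocks of ones. Then $\lambda=n/2$ and, by
\eqref{ev}, $v/\lambda=\frac12-\frac1{2(n-1)}$. But $S_n$ is always even, so
that $d\geq\frac12(1-\ee^{-n})$.
\end{remark}

The next corollary needs none of the side conditions in
\cite[Corollary 4.A.1]{BHJ} and \cite[Corollary 2.1]{Roos}.

\begin{corollary}\label{cconv}
Along any sequence of nonzero matrices of sizes $n\geq2$, we have $d\to0$ if and
only if $\Var S_n/\lambda\to1$ and $\min\{1,\lambda\}/n\to0$.
\end{corollary}

We now turn to the asymptotic value of $d$. Let
$b(\lambda)=\frac14\normtv{U^2\Po(\lambda)}$. Then
\begin{equation}\label{eb}
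\frac{1}{4\sqrt{\ee}\,L}\leq b(\lambda)
\leq\min\Bigl\{1,\frac{3}{4\ee\lambda}\Bigr\},\qquad b(1)=\frac3{4\ee}.
\end{equation}
The upper bound is taken from \cite[Lemma 3]{Roos01}, and $b(1)$ is computed
directly. The lower bound follows by evaluating the generating function
$(z-1)^2\ee^{\lambda(z-1)}$ at a point with $|z|=1$ and $|z-1|=L^{-1/2}$.

\begin{theorem}\label{tasym}
We have
\begin{equation}\label{easym}
\bigl|\dtv{P^{S_n}}{\Po(\lambda)}-b(\lambda)v-\omega\bigr|
\leq C\Bigl(\sqrt{\tau}+\frac1n\Bigr)(\tau+\omega).
\end{equation}
In particular, $d\sim b(\lambda)v+\omega$ along every sequence of matrices with
$n\to\infty$ and $d\to0$.
\end{theorem}

\begin{example}\label{ex1}
Let $(p_{j,r})$ be the diagonal matrix with entries $1-\alpha,1,\dots,1$, where
$\alpha\in[0,1]$. Then $\lambda=1-\alpha/n$ and $v=\alpha^2/n^2$. Since $b$ is
Lipschitz continuous, \eqref{easym} gives
\[
d=\Bigl(\frac{3\alpha^2}{4\ee n^2}+\frac{\ee^{-\alpha}2^n}{(n+1)!}\Bigr)
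\Bigl(1+O\Bigl(\frac1n\Bigr)\Bigr)
\]
uniformly in $\alpha$. However small $\alpha$ is, \eqref{eroos} yields only the
order $1/n$, and the second order bound in \cite[Corollary 2.2]{Roos} only the
order $1/n^2$.
\end{example}

Finally, we consider approximations of higher order. For $0\leq m\leq n$ and
$1\leq s\leq n$, put
\[
a_m=\sum_{k=0}^m\frac{(-\lambda)^{m-k}}{(m-k)!}\,\EE\binom{S_n}{k},\qquad
Q_s=\sum_{m=0}^sa_mU^m\Po(\lambda).
\]
Here $a_0=1$, $a_1=0$ and $a_2=-v/2$. Thus $Q_1=\Po(\lambda)$, and $Q_2$ is the
signed measure used in \cite{Roos}. For independent summands, such expansions
were studied by Shorgin \cite{Shorgin} and Roos \cite{Roos99}, among others. Let
\[
\rho=\frac{2^n\lambda}{(n+1)!}\bigl(\lambda^2+3(n-1)v\bigr)^{n/2}.
\]

\begin{theorem}\label{texp}
Let $1\leq s\leq n$. If $\ee\tau<1$, then
\begin{equation}\label{eexp1}
\dtv{P^{S_n}}{Q_s}\leq\frac{(\ee\tau)^{(s+1)/2}}{2(1-\sqrt{\ee\tau})}+\rho.
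\end{equation}
Without a restriction on $\tau$, we have
\begin{equation}\label{eexp2}
\dtv{P^{S_n}}{Q_s}\leq(C\tau)^{(s+1)/2}+2\omega.
\end{equation}
\end{theorem}

Taking $s=2$ and using \eqref{eb}, we obtain an explicit companion of
\eqref{easym}.

\begin{corollary}
If $\ee\tau<1$, then
\[
\dtv{P^{S_n}}{\Po(\lambda)}\leq\min\Bigl\{1,\frac{3}{4\ee\lambda}\Bigr\}v
+\frac{(\ee\tau)^{3/2}}{2(1-\sqrt{\ee\tau})}+\rho.
\]
\end{corollary}

The size of $\rho$ is described by the following lemma.

\begin{lemma}\label{lrho}
We have
\begin{align}
\rho&\leq\frac{2^n}{(n+1)!}\bigl(L(\ell^2+4(n-1)\tau)\bigr)^{(n+1)/2},
\label{erho1}\\
\rho&\leq2\omega+(400\tau)^{(n+1)/2},\label{erho2}\\
\rho&\leq\omega+\frac{33\tau}{n}\qquad\text{if }\tau\leq\frac1{30}.
\label{erho3}
\end{align}
\end{lemma}

\section{Results for the Wasserstein and local distances}\label{s3}

The order of the Wasserstein distance is also determined by $n$, $\lambda$ and
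$v$.

\begin{theorem}\label{tw}
We have
\[
\frac1C\Bigl(\frac{v}{\sqrt L}+\omega\Bigr)\leq\normw{P^{S_n}-\Po(\lambda)}
\leq C\Bigl(\frac{v}{\sqrt L}+\omega\Bigr).
\]
\end{theorem}

\begin{theorem}\label{twl}
For $1\leq s\leq n$, we have
\begin{align}
\normw{P^{S_n}-Q_s}&\leq\sqrt L\,\frac{(\ee\tau)^{(s+1)/2}}{1-\sqrt{\ee\tau}}
+\rho&&\text{if }\ee\tau<1,\label{ew}\\
\normloc{P^{S_n}-Q_s}&\leq\frac{(2\ee\tau)^{(s+1)/2}}
{\sqrt L\,(1-\sqrt{2\ee\tau})}+\frac{2\rho}{\sqrt{n+1}}
&&\text{if }2\ee\tau<1.\label{eloc}
\end{align}
\end{theorem}

\begin{remark}
The local bounds in \cite[Theorems 3.1 and 3.2]{Roos} contain concentration
functions of subsums of $S_n$, which have to be estimated separately. For
$2\ee\tau<1$, inequality \eqref{eloc} provides the expected factor $L^{-1/2}$
directly.
\end{remark}

\section{Proofs of the main results}\label{s4}

For $y\in\RR^N$, the elementary symmetric means $M_0(y)=1,M_1(y),\dots,M_N(y)$
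are defined by
\begin{equation}\label{edefM}
\prod_{i=1}^N(t+y_i)=\sum_{k=0}^N\binom NkM_k(y)\,t^{N-k}.
\end{equation}
Equivalently, $M_k(y)=\EE(\eta_1\cdots\eta_k)$, where $(\eta_1,\dots,\eta_N)$ is
a uniform random rearrangement of $y$. With $y-t=(y_1-t,\dots,y_N-t)$, it
follows that
\begin{gather}
M_m(y-t)=\sum_{k=0}^m\binom mk(-t)^{m-k}M_k(y),\label{eshift}\\
\frac1N\sum_{i=1}^N(y_i-M_1(y))^2=(N-1)\bigl(M_1(y)^2-M_2(y)\bigr)
\qquad(N\geq2).\label{evar}
\end{gather}

We need the following theorem of Heilmann and Lieb \cite{HL}. Consider a graph
on $N$ vertices with nonnegative edge weights. Let $\sigma_k$ be the sum, over
all matchings with $k$ edges, of the product of the weights of these edges. Then
$\sum_k(-1)^k\sigma_kx^{N-2k}$ has only real zeros.

\begin{lemma}\label{lroots}
There is a vector $\xi\in[0,\infty)^n$ such that
\begin{equation}\label{emom}
\EE\binom{S_n}{k}=\frac{M_k(\xi)}{k!}\qquad(0\leq k\leq n).
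\end{equation}
It satisfies $M_1(\xi)=\lambda$, $M_n(\xi)=\per(p_{j,r})$,
\begin{equation}\label{exi}
\frac1n\sum_{i=1}^n(\xi_i-\lambda)^2=(n-1)v,\qquad
a_m=\frac{M_m(\xi-\lambda)}{m!}\quad(0\leq m\leq n).
\end{equation}
\end{lemma}

\begin{proof}
Give the edges of the complete bipartite graph $K_{n,n}$ the weights $p_{j,r}$.
A fixed matching with $k$ edges lies in the graph of $\pi$ with probability
$(n-k)!/n!$, so that $\EE\binom{S_n}{k}=\sigma_k(n-k)!/n!$. Let
$q(t)=\sum_{k=0}^n(-1)^k\sigma_kt^{n-k}$ be the rook polynomial. Since $q(x^2)$
has only real zeros, the zeros $\xi_1,\dots,\xi_n$ of $q$ are real and
nonnegative. Now $\sigma_k=\binom nkM_k(\xi)$, which proves \eqref{emom} and
gives the value of $M_n(\xi)$. In particular, $M_1(\xi)=\lambda$ and
$M_2(\xi)=\lambda^2-v$. Hence \eqref{exi} follows from \eqref{evar} and
\eqref{eshift}.
\end{proof}

From now on, $\xi$ denotes this vector, and $\beta_m=\max\{2^m,\sqrt{m!}\}$. The
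first step in the next proof is an argument of Gopalan and Yehudayoff \cite{GY},
in the form given by Tao \cite[Section 2]{Tao}.

\begin{lemma}\label{lcoef}
For $2\leq m\leq n$, we have $m!\,a_m^2\leq(\ee v)^m/9$ and
$\beta_m|a_m|\leq(\ee v)^{m/2}$.
\end{lemma}

\begin{proof}
Take $y=\xi-\lambda$ in \eqref{edefM} and differentiate $n-m$ times. By Rolle's
theorem, the polynomial $\sum_{k=0}^m\binom mkM_k(y)t^{m-k}$ has only real
zeros. So there is a $z\in\RR^m$ with $M_k(z)=M_k(y)$ for $k\leq m$. Since
$M_1(z)=0$ and $M_2(z)=-v$, the inequality between the arithmetic and geometric
means and \eqref{evar} yield
\[
(m!\,a_m)^2=\prod_{i=1}^mz_i^2\leq((m-1)v)^m.
\]
Using $(m-1)^m\leq m^m/\ee$ and $m!\geq\frac52\sqrt m\,(m/\ee)^m$, we get
\[
m!\,a_m^2\leq\frac{(\ee v)^m}{\frac52\,\ee\sqrt m}.
\]
The denominator exceeds $9$ for $m\geq2$ and $11$ for $m\geq3$. As
$\beta_m^2\leq\frac{32}{3}m!$ for all $m$ and $\beta_2|a_2|=2v$, both assertions
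follow.
\end{proof}

The following identity is the basis of all our results. It is related to the
integral formula of Joni and Rota \cite{JR} and Godsil \cite{Godsil}, which
expresses the number of permutations avoiding a board through the rook
polynomial.

\begin{proposition}\label{pexact}
Let $f(t)=\prod_{i=1}^n(\xi_i-t)$. Then
\begin{equation}\label{eexact}
P^{S_n}=Q_n+R,\qquad\text{where}\quad
R=-\frac1{n!}\int_0^\lambda f(t)\,U^{n+1}\Po(t)\,\dd t.
\end{equation}
Moreover,
\begin{equation}\label{eint}
\frac{2^n}{n!}\int_0^\lambda|f(t)|\,\dd t\leq\rho,\qquad\text{and so}\quad
\normtv{R}\leq2\rho.
\end{equation}
\end{proposition}

\begin{proof}
For $t\in[0,\lambda]$, put
\[
H(t)=\sum_{m=0}^n\frac{M_m(\xi-t)}{m!}\,U^m\Po(t).
\]
Since $\delta_k=(\delta_0+U)^k$, we have $H(0)=P^{S_n}$ by \eqref{emom}, while
$H(\lambda)=Q_n$ by \eqref{exi}. Further,
\[
\frac{\dd}{\dd t}\Po(t)=U\Po(t),\qquad
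\frac{\dd}{\dd t}M_m(\xi-t)=-mM_{m-1}(\xi-t).
\]
Therefore the derivative of $H$ telescopes to $H'(t)=f(t)U^{n+1}\Po(t)/n!$, and
\eqref{eexact} follows by integration.

By the inequality between the arithmetic and geometric means and \eqref{exi},
$|f(t)|\leq((\lambda-t)^2+(n-1)v)^{n/2}$. Minkowski's inequality with exponent
$n/2\geq1$ gives
\[
\Bigl(\frac1\lambda\int_0^\lambda|f(t)|\,\dd t\Bigr)^{2/n}
\leq\frac{\lambda^2}{(n+1)^{2/n}}+(n-1)v
\leq\frac{\lambda^2+3(n-1)v}{(n+1)^{2/n}},
\]
because $(n+1)^{2/n}\leq3$. Together with $\normtv{U}=2$, this proves
\eqref{eint}.
\end{proof}

The next lemma is the well-known Charlier--Parseval estimate; see Zacharovas and
Hwang \cite{ZH} for its use with independent summands.

\begin{lemma}\label{lpo}
For $t>0$ and real numbers $c_0,\dots,c_N$, we have
\[
\Bigl\|\sum_{m=0}^Nc_mU^m\Po(t)\Bigr\|_{\mathrm{TV}}^2
\leq\sum_{m=0}^N\frac{m!\,c_m^2}{t^m}.
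\]
Further, $\normtv{U^m\Po(t)}\leq\beta_m\max\{1,t\}^{-m/2}$ for $m\in\Zpl$.
\end{lemma}

\begin{proof}
The densities $h_m$ of $U^m\Po(t)$ with respect to $\Po(t)$ have the generating
function $\sum_mh_m(k)x^m/m!=\ee^{-x}(1+x/t)^k$. The product of its values at
$x$ and $y$ has the integral $\ee^{xy/t}$ with respect to $\Po(t)$. Hence the
$h_m$ are orthogonal with squared norms $m!/t^m$, and the Cauchy--Schwarz
inequality gives the first assertion. The second one follows from it if
$t\geq1$, and from $\normtv{U}=2$ if $t<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{texp}]
Lemmas \ref{lcoef} and \ref{lpo} show that
\begin{equation}\label{eterm}
|a_m|\,\normtv{U^m\Po(\lambda)}\leq(\ee\tau)^{m/2}\qquad(2\leq m\leq n).
\end{equation}
Summing over $m>s$ and using Proposition \ref{pexact}, we obtain \eqref{eexp1}.
For $\tau\leq1/400$, \eqref{eexp2} follows from \eqref{eexp1}, \eqref{erho2} and
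$s\leq n$. For $1/400<\tau\leq1$, \eqref{eterm} gives
\[
\dtv{P^{S_n}}{Q_s}\leq1+\frac12\sum_{m=2}^s\ee^{m/2}\leq\ee^{3(s+1)/2}
\leq(400\ee^3\tau)^{(s+1)/2}.\qedhere
\]
\end{proof}

For $\lambda<1$, we combine Lemma \ref{lroots} with the Stein--Chen method. For
$y\in[0,\infty)^N$, consider the signed measure
\[
\Psi(y)=\sum_{k=0}^N\frac{M_k(y)}{k!}\,U^k
\]
of total mass one; for $N=0$ it is $\delta_0$. Let $y^{i,j}$ be the vector $y$
with the coordinates $i$ and $j$ removed. Part (a) below is an identity of the
classical Muirhead type.

\begin{lemma}\label{lpsi}
Let $N\geq1$, $y\in[0,\infty)^N$ and $\mu=M_1(y)$.

\textup{(a)} For $1\leq k\leq N-1$,
\[
\mu M_k(y)-M_{k+1}(y)
=\frac{k}{N^2(N-1)}\sum_{i<j}(y_i-y_j)^2M_{k-1}(y^{i,j})\geq0.
\]
In particular, $M_k(y)\leq\mu^k$ for $0\leq k\leq N$.

\textup{(b)} If $\mu\leq1$, then $\Psi(y)$ is a probability measure. If $\mu>1$,
then
\[
\normtv{\Psi(y)}\leq\sum_{k=0}^N\frac{(2\mu-2)^k}{k!}.
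\]
\end{lemma}

\begin{proof}
(a) Let $\eta$ be a uniform random rearrangement of $y$. From
$\mu=\frac1N\sum_i\eta_i$, we get
\[
\mu M_k(y)=\frac kN\,\EE(\eta_1^2\eta_2\cdots\eta_k)+\frac{N-k}{N}M_{k+1}(y).
\]
By exchangeability, it follows that
\[
\mu M_k(y)-M_{k+1}(y)
=\frac{k}{2N}\,\EE\bigl((\eta_1-\eta_2)^2\eta_3\cdots\eta_{k+1}\bigr).
\]
It remains to condition on the indices of the first two coordinates.

(b) For $0\leq k\leq N$, we have
$k!\,\Psi(y)(\{k\})=\sum_{j=0}^{N-k}(-1)^jM_{k+j}(y)/j!$. If $\mu\leq1$, the
absolute values of the terms are nonincreasing by (a), so the sum is
nonnegative. If $\mu>1$, let $\varphi$ be the generating polynomial of the
probability measure $\Psi(y/\mu)$, that is,
$\varphi(1+u)=\sum_kM_k(y/\mu)u^k/k!$. Then $\Psi(y)=\varphi(\delta_0+\mu U)$
and $\normtv{\delta_0+\mu U}=2\mu-1$. As $\varphi$ has nonnegative coefficients,
we obtain $\normtv{\Psi(y)}\leq\varphi(2\mu-1)$. Now use $M_k(y/\mu)\leq1$.
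\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{tmain}]
The last inequality in \eqref{emain} holds since $\pbar\leq1$ and
$(1-\ee^{-\lambda})/\lambda\leq1/L$. For the other upper bounds we distinguish
three cases.

\emph{Case 1: $\lambda\geq1$ and $\tau>1/30$.} Here
$2\lambda^2/n=2\pbar\lambda\leq60\,\pbar\,v$, so \eqref{eroos} gives the
assertion.

\emph{Case 2: $\lambda\geq1$ and $\tau\leq1/30$.} By Lemmas \ref{lpo} and
\ref{lcoef},
\[
\dtv{Q_n}{\Po(\lambda)}
\leq\frac12\Bigl(\sum_{m\geq2}\frac{(\ee\tau)^m}{9}\Bigr)^{1/2}
=\frac{\ee\tau}{6\sqrt{1-\ee\tau}}\leq\frac\tau2.
\]
Proposition \ref{pexact} and \eqref{erho3} now yield
\[
d\leq\Bigl(\frac12+\frac{33}{n}\Bigr)\tau+\omega
\leq(1-\ee^{-1})\Bigl(1+\frac{60}{n}\Bigr)\frac v\lambda+\omega,
\]
which suffices because $\lambda\geq1$.

\emph{Case 3: $\lambda<1$.} Fix $A\subseteq\Zpl$ and let $g$ solve the Stein
equation
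\[
\lambda g(m+1)-mg(m)=\mathbf{1}_A(m)-\Po(\lambda)(A)\qquad(m\in\Zpl).
\]
Write $\Delta g(m)=g(m+1)-g(m)$. By Barbour and Eagleson \cite[Lemma 4]{BE},
$|\Delta g(m)|\leq(1-\ee^{-\lambda})/\lambda$ for $m\geq1$. Newton's formula
$g(m+1)=\sum_k\binom mk\Delta^kg(1)$ and \eqref{emom} give
\[
\EE g(S_n+1)=\sum_{k=0}^n\frac{M_k(\xi)}{k!}\Delta^kg(1),\qquad
\EE(S_ng(S_n))=\sum_{k=0}^{n-1}\frac{M_{k+1}(\xi)}{k!}\Delta^kg(1).
\]
Put $w_{i,j}=(\xi_i-\xi_j)^2/(n^2(n-1))$. Lemma \ref{lpsi}(a) shows that
$\sum_{i<j}w_{i,j}=v$ (take $k=1$) and that
\begin{equation}\label{estein}
P(S_n\in A)-\Po(\lambda)(A)
=\sum_{i<j}w_{i,j}\int\Delta g(m+1)\,\Psi(\xi^{i,j})(\dd m)
+\frac{\lambda M_n(\xi)}{n!}\Delta^ng(1).
\end{equation}

The function $g$ depends only on $\lambda$ and $A$. So we may estimate
$\Delta^ng(1)$ by applying \eqref{estein} to $\lambda$ times the identity
matrix. For that matrix, $v=0$, $Q_n=\Po(\lambda)$ and $\rho=\omega$. Thus the
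right-hand side of \eqref{estein} equals $\lambda^{n+1}\Delta^ng(1)/n!$, and by
Proposition \ref{pexact} the left-hand side is at most $\omega$ in absolute
value. Hence $|\Delta^ng(1)|\leq2^n/(n+1)$.

Returning to the given matrix, we conclude that
\[
d\leq\kappa\,\frac{1-\ee^{-\lambda}}{\lambda}\,v
+\frac{2^n\lambda M_n(\xi)}{(n+1)!},\qquad\text{where}\quad
\kappa=\max_{i<j}\normtv{\Psi(\xi^{i,j})}.
\]
The last summand is at most $\omega$, since
$\per(p_{j,r})=M_n(\xi)\leq\lambda^n$. It remains to estimate $\kappa$. For
$n=2$ we have $\kappa=1$. For $n\geq3$ we have
$M_1(\xi^{i,j})\leq n\lambda/(n-2)$. If $\lambda\leq1-2/n$, Lemma \ref{lpsi}(b)
therefore gives $\kappa=1$, which also proves \eqref{esmall}. If
$1-2/n<\lambda<1$, then $60\,\pbar\geq60(n-2)/n^2$, and the same lemma gives
\[
\kappa\leq\sum_{k=0}^{n-2}\frac1{k!}\Bigl(\frac4{n-2}\Bigr)^k.
\]
For $n=3$, this reads $\kappa\leq5<1+60/9$. For $n\geq4$, we use
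$\ee^x\leq1+3.2x$ on $[0,2]$ and $n\leq2(n-2)$ to get
\[
\kappa\leq1+\frac{12.8}{n-2}\leq1+\frac{60(n-2)}{n^2}.
\]
In all cases $\kappa\leq1+60\,\pbar$.
\end{proof}

\begin{proof}[Proof of \eqref{easym}]
The left-hand side is at most $2$, so we may assume that $\tau\leq1/30$. Put
\[
T=-\frac v2\,U^2\Po(\lambda),\qquad R_0=-\frac{\ell^{n+1}}{(n+1)!}\,U^{n+1}.
\]
Then $\normtv{T}=2b(\lambda)v$ and $\normtv{R_0}=2\omega$. By \eqref{eexact} and
\eqref{eterm},
\[
\normtv{P^{S_n}-\Po(\lambda)-T-R}\leq C\tau^{3/2}.
\]
It therefore suffices to prove that
\begin{gather}
\normtv{R-R_0}\leq C\,\frac{\tau+\omega}{n},\label{eA}\\
\normtv{T}+\normtv{R_0}-\normtv{T+R_0}\leq C\,\frac{\tau+\omega}{n}.\label{eB}
\end{gather}
If $\lambda>2$, then $\tau>1/n$ by \eqref{ebasic}, so that
$\omega\leq C/n^2\leq C\tau/n$. By \eqref{eint} and \eqref{erho3}, both $R$ and
$R_0$ then have norm at most $C\tau/n$, and \eqref{eA} and \eqref{eB} follow.

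Now let $\lambda\leq2$. We pass from $R$ to $R_0$ through
\[
R_1=-\frac1{n!}\int_0^\lambda(\lambda-t)^nU^{n+1}\Po(t)\,\dd t,\qquad
R_2=-\frac{\lambda^{n+1}}{(n+1)!}\,U^{n+1}.
\]
From \eqref{edefM} and \eqref{exi}, we have
$f(t)/n!=\sum_{m=0}^na_m(\lambda-t)^{n-m}/(n-m)!$. Since
$\ee v\leq2\ee\tau<1/4$, Lemma \ref{lcoef} gives $2^m|a_m|\leq\ee v\,2^{2-m}$
for $m\geq2$. Hence
\[
\normtv{R-R_1}\leq\sum_{m=2}^n2^m|a_m|\frac{(2\lambda)^{n+1-m}}{(n+1-m)!}
\leq\ee v\,2^{1-n}\sum_{j\geq0}\frac{8^j}{j!}\leq C2^{-n}\tau.
\]
Using $\normtv{\Po(t)-\delta_0}\leq2t$ and $2^n\lambda^{n+1}/(n+1)!\leq\rho$, we
also get
\[
\normtv{R_1-R_2}\leq\frac{(2\lambda)^{n+2}}{(n+2)!}\leq\frac{8\rho}{n},\qquad
\normtv{R_2-R_0}\leq2(\rho-\omega).
\]
In view of \eqref{erho3}, these three estimates prove \eqref{eA}.

Let $B=\{k\in\Zpl\,|\,k\leq n/4\}$. The left-hand side of \eqref{eB} is at most
$2|T|(\Zpl\setminus B)+2|R_0|(B)$, where $|\cdot|$ denotes the variation
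measure. If $Y$ has the law $\Po(\lambda)$, Markov's inequality gives
\[
|T|(\Zpl\setminus B)\leq2v\,P(Y+2>n/4)\leq\frac{64\tau}{n}.
\]
The measure $|R_0|$ is $2\omega$ times the binomial law with parameters $n+1$
and $1/2$, so that $|R_0|(B)\leq8\omega/n$ by Chebyshev's inequality. This
proves \eqref{eB}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{tmain}]
Since $S_n\leq n$, we have
\begin{equation}\label{etail}
2^{-n}\omega=\frac{\ell^{n+1}}{(n+1)!}\leq\ee\,\Po(\ell)(\{n+1\})
\leq\ee\,\Po(\lambda)(\{n+1,n+2,\dots\})\leq\ee\,d.
\end{equation}
Let $\varepsilon\in(0,\frac12]$ and choose a complex number $u$ with $|1+u|=1$
and $|u|=\varepsilon/\sqrt L$. For $t\in[0,\lambda]$, we then have
$|\ee^{tu}|=\ee^{-t|u|^2/2}\in[\frac12,1]$. By \eqref{eexact},
\[
D:=\EE(1+u)^{S_n}-\ee^{\lambda u}
=\ee^{\lambda u}\sum_{m=2}^na_mu^m
-\frac{u^{n+1}}{n!}\int_0^\lambda f(t)\ee^{tu}\,\dd t.
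\]
Here $|a_2u^2|=\varepsilon^2\tau/2$, and Lemma \ref{lcoef} gives
$|a_mu^m|\leq\varepsilon^m\tau$ for $m\geq3$. By \eqref{eint} and \eqref{erho1},
the modulus of the last term is at most
\[
\varepsilon^3\,\frac{(\ell^2+4(n-1)\tau)^{(n+1)/2}}{(n+1)!}
\leq\varepsilon^3\,\frac{\ell^{n+1}+(4n-3)^{(n+1)/2}\tau}{(n+1)!}
\leq\varepsilon^3(2^{-n}\omega+C\tau),
\]
where we used convexity in $\tau\in[0,1]$. Consequently,
\[
|D|\geq\frac{\varepsilon^2\tau}{4}-\varepsilon^3(2^{-n}\omega+C\tau).
\]
If $\lambda>2$, then $2^{-n}\omega\leq1/n\leq\tau$ by \eqref{ebasic}. So we can
fix $\varepsilon$ as an absolute constant small enough to ensure that
\begin{equation}\label{eD}
|D|\geq\frac{\varepsilon^2\tau}{8}-2^{-n}\omega\quad\text{if }\lambda\leq2,
\qquad
|D|\geq\frac{\varepsilon^2\tau}{8}\quad\text{if }\lambda>2.
\end{equation}
Since $|D|\leq2d$, it follows from \eqref{etail} and \eqref{eD} that
$\tau\leq Cd$.

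Let $C_0$ be the constant in \eqref{easym}. We have $\tau,\omega\leq1$ and
$C_0\sqrt\tau\leq\frac14+C_0^2\tau$. Hence \eqref{easym} implies
\[
\omega\leq d+C\tau+\Bigl(\frac14+\frac{C_0}{n}\Bigr)\omega.
\]
For $n\geq4C_0$, this gives $\omega\leq2d+C\tau\leq Cd$. For $n<4C_0$, the bound
$\omega\leq Cd$ follows from \eqref{etail}.
\end{proof}

The lower bound shows that $d\to0$ implies $\tau\to0$. The last assertion of
Theorem \ref{tasym} is therefore a consequence of \eqref{easym} and \eqref{eb}.

\begin{proof}[Proof of Theorem \ref{twl}]
We estimate the terms in \eqref{eexact} with the help of Lemmas \ref{lcoef} and
\ref{lpo}. Let $2\leq m\leq n$. Since $\normw{UQ}=\normtv{Q}$ and
$\beta_{m-1}\leq\beta_m$, we have
\[
|a_m|\,\normw{U^m\Po(\lambda)}\leq\sqrt L\,(\ee\tau)^{m/2},\qquad
\normw{R}\leq\rho.
\]
This proves \eqref{ew}. For the local norm we use the bound
$\normloc{\Po(t)}\leq\min\{1,(2\ee t)^{-1/2}\}$, see
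\cite[Proposition A.2.7]{BHJ}. It gives
\[
|a_m|\,\normloc{U^m\Po(\lambda)}
\leq|a_m|\,\normtv{U^m\Po(\lambda/2)}\,\normloc{\Po(\lambda/2)}
\leq\frac{(2\ee\tau)^{m/2}}{\sqrt L}.
\]
Finally, $\normloc{U^{n+1}}=\max_k\binom{n+1}{k}\leq2^{n+1}/\sqrt{n+1}$, so that
$\normloc{R}\leq2\rho/\sqrt{n+1}$ by \eqref{eint}. This proves \eqref{eloc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tw}]
Put $W=\normw{P^{S_n}-\Po(\lambda)}$ and note that $v/\sqrt L=\sqrt L\,\tau$.
For $\tau\leq1/30$, the upper bound follows from \eqref{ew} with $s=1$ and
\eqref{erho3}. For $\tau>1/30$ and $Y$ with law $\Po(\lambda)$, we have
\[
W\leq\EE|S_n-\lambda|+\EE|Y-\lambda|\leq2\sqrt\lambda\leq60\sqrt L\,\tau.
\]
For the lower bound, write $P^{S_n}-\Po(\lambda)=UQ$, where $\normtv{Q}=W$. This
shows that $d\leq W$ and that $|D|\leq|u|W$ for the quantities $D$ and $u$ used
in \eqref{eD}. The first inequality and \eqref{emain} give
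$\tau+\omega\leq CW$, which suffices if $\lambda\leq2$. If $\lambda>2$, the
second inequality and \eqref{eD} give in addition $\sqrt L\,\tau\leq CW$.
\end{proof}

\section{Remaining proofs}\label{s5}

\begin{proof}[Proof of \eqref{ev} and \eqref{ebasic}]
Let $x_j=\sum_rp_{j,r}$ and $y_r=\sum_jp_{j,r}$. Both families have the
arithmetic mean $\lambda$. We have
\[
n(n-1)(\lambda^2-v)=n(n-1)\,\EE(S_n(S_n-1))
=\sum_{j\neq k}x_jx_k-\sum_r\sum_{j\neq k}p_{j,r}p_{k,r}
\]
and $\sum_{j\neq k}x_jx_k=n(n-1)\lambda^2-\sum_j(x_j-\lambda)^2$. This proves
\eqref{ev} and $0\leq v\leq\lambda^2$. Clearly $v\leq\lambda$, so that
$\tau\leq1$. Finally, \eqref{ev} and the Cauchy--Schwarz inequality give
\[
n(n-1)v\geq\sum_ry_r^2-\sum_{j,r}p_{j,r}^2\geq n\lambda^2-n\lambda.
\]
For $\lambda\geq1$, this is the last inequality in \eqref{ebasic}. For
$\lambda<1$, that inequality is trivial.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lrho}]
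Put $x=(n-1)\tau$ and $\omega_n=2^n/(n+1)!$. We have $(n-1)v=Lx$ and, by
\eqref{ebasic}, $\lambda^2\leq L(\ell^2+x)$. Since
$\rho\leq\omega_n(\lambda^2+3(n-1)v)^{(n+1)/2}$, we obtain \eqref{erho1}. Using
$L\leq1+x$ once more, we get
\begin{equation}\label{erho4}
\rho\leq\omega_n(\ell^2+5x+4x^2)^{(n+1)/2}.
\end{equation}

If $9(n+1)x\leq\ell^2$, then $5x+4x^2\leq\ell^2/(n+1)$, and so
$\rho\leq\sqrt\ee\,\omega$. Otherwise, since $x\leq n-1$,
\[
\ell^2+5x+4x^2\leq(13n+10)x\leq13(n+1)^2\tau.
\]
With $\omega_n\leq(2\ee/(n+1))^{n+1}$, this gives
$\rho\leq(52\ee^2\tau)^{(n+1)/2}$. Thus \eqref{erho2} holds.

Now let $\tau\leq1/30$. The increments of a convex function are nondecreasing,
$\ell\leq1$, and $1+5x+4x^2\leq(1+\frac52x)^2$. So \eqref{erho4} and convexity
in $\tau\in[0,1/30]$ yield
\[
\rho-\omega\leq\omega_n\Bigl(\Bigl(1+\frac52x\Bigr)^{n+1}-1\Bigr)
\leq\frac{30\tau}{n}(G_n-n\omega_n),\qquad\text{where}\quad
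G_n=n\omega_n\Bigl(\frac{n+11}{12}\Bigr)^{n+1}.
\]
It remains to show that $G_n-n\omega_n\leq1.1$. For $n=2,3,4,5$, this difference
is smaller than $0.37$, $0.86$, $1.1$ and $1.03$, respectively. Further,
$G_6<0.88$ and
\[
\frac{G_{n+1}}{G_n}
=\frac{(n+1)(n+12)}{6n(n+2)}\Bigl(\frac{n+12}{n+11}\Bigr)^{n+1}
\leq\frac{n+12}{6n}\exp\Bigl(\frac{n+1}{n+11}\Bigr).
\]
The right-hand side is at most $\sqrt\ee/2<1$ for $6\leq n\leq9$, and at most
$11\ee/30<1$ for $n\geq10$. This proves \eqref{erho3}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cconv}]
By \eqref{emain}, $d\to0$ if and only if $\tau\to0$ and $\omega\to0$. From
\eqref{ebasic} we get $(v/\lambda)^2\leq\tau\leq v/\lambda$, so $\tau\to0$ is
equivalent to $\Var S_n/\lambda\to1$. Further, $\omega\leq C\ell/n$. Conversely,
if $\ell/n$ is bounded away from zero along a subsequence, then $n$ and $1/\ell$
are bounded along it, and so is $1/\omega$.
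\end{proof}

\end{document}
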